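\documentclass[preprint,12pt]{elsarticle}

\usepackage{amsmath,amssymb,amsthm}

\newtheorem{theorem}{Theorem}
\newtheorem{lemma}[theorem]{Lemma}
\newtheorem{observation}[theorem]{Observation}
\newtheorem{claim}[theorem]{Claim}
\newtheorem{corollary}[theorem]{Corollary}
\newcommand{\capa}{\operatorname{cap}}

\begin{document}

\begin{frontmatter}

\title{Online Multitasking Scheduling with Shared Processing:\\ The Value of Knowing the Routine Jobs in Advance}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{abstract}
In the shared processing model, routine jobs take a time-varying share of each of $m$ parallel machines, and primary jobs use what is left. The model assumes that the routine jobs are known in advance. We measure the worth of this knowledge when the sharing ratios are arbitrary and preemptive primary jobs arrive online with due dates. The measure is the speed that a deterministic algorithm needs in order to meet all due dates whenever an offline schedule of speed $1$ can.

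First let jobs migrate between machines. Without routine jobs, speed $2$ is known to be enough. If routine jobs come unannounced, we show that the required speed is $\Theta(\sqrt m)$. If they are known in advance, we give an algorithm that needs only speed $O((\log\log m)^2)$. A constant is still impossible: speed $\Omega(\log\log m/\log\log\log m)$ is necessary, even if one machine is never shared. Finally we consider list scheduling, which binds each job to one machine on arrival. With known routine jobs, and against offline schedules without migration, its required speed is $\Theta(\log m)$.
\end{abstract}

\end{frontmatter}

\section{Introduction}

A service team seldom gives its whole capacity to its main work. Meetings, maintenance and breaks take some members away while the others carry on. Hall, Leung and Li \cite{hll16} modelled this as \emph{shared processing}: a routine job occupies part of a machine, and the primary jobs continue on the remaining part. Fu, Huo and Zhao \cite{fhz} extended the model to parallel machines, and let the remaining part, called the \emph{sharing ratio}, depend on the machine and on the time.

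Their model rests on an organizational assumption. The routine jobs are planned separately, and the scheduler holds the plan from the start. We call this plan the \emph{calendar}. The results of \cite{fhz} suggest that it matters. When only some machines have sharing ratios bounded away from zero, ordinary list scheduling, which ignores the calendar, can have an arbitrarily bad makespan. The earliest completion time rule, which consults the calendar, has a bounded ratio. The same paper names maximum tardiness as a criterion for further study.

We ask how much the calendar is worth to the best possible algorithm. We study this question for primary jobs that arrive over time and have due dates, as customer requests do, and we put no lower bound on the sharing ratios. Any work left over just before a long routine job can then be arbitrarily late. We therefore measure an algorithm by the extra capacity it needs to be on time.

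\subsection{Problem Definition}

There are $m\ge2$ machines $M_1,\dots,M_m$. The sharing ratio of $M_i$ at time $t$ is $e_i(t)\in[0,1]$, where $e_i$ is a step function. These functions form the calendar. A machine is \emph{open} when its ratio is $1$ and \emph{closed} when it is $0$.

There are finitely many primary jobs, called jobs from now on. Job $j$ has a size $p_j>0$, a release time $r_j$ and a due date $d_j$. Its \emph{window} is $W_j=[r_j,d_j)$. The job is revealed at time $r_j$, and jobs with equal release times are revealed one by one. A machine works on one job at a time, a job uses one machine at a time, and preemption is free. At \emph{speed} $s$, machine $M_i$ performs $s\,e_i(t)$ units of work per unit of time.

The calendar is \emph{predetermined} if the algorithm knows it from the start. It is \emph{unannounced} if at time $t$ the algorithm knows it only up to and including $t$. A \emph{migratory} algorithm may resume a job on any machine. A \emph{list} algorithm binds each job to one machine as soon as the job is revealed. All algorithms are deterministic.

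An online algorithm \emph{succeeds at speed $s$} if, running at speed $s$, it meets all due dates on every instance on which some offline schedule of speed $1$ does. For list algorithms the offline schedule may not migrate jobs. Meeting a prescribed bound on the maximum tardiness is the same problem with shifted due dates.

A \emph{rate} is a nonnegative step function of time. For a rate $f$ and a set of times $U$ we write $f(U)=\int_U f$, and we write $f(a,b)=\int_a^b f$. The sharing ratios at time $t$, in sorted order, are $\hat e_1(t)\ge\dots\ge\hat e_m(t)$. The machine in position $k$ has \emph{rank} $k$ at that time. For a job set $X$, let $p(X)=\sum_{j\in X}p_j$ and $W(X)=\bigcup_{j\in X}W_j$. A job is \emph{pending} if it is released and unfinished.

\subsection{Literature Review}

Baker and Nuttle \cite{bn80} and Hall et al.\ \cite{hll16} studied a single machine of varying capacity. For parallel machines, Fu et al.\ \cite{fhz} proved that makespan and total completion time cannot be approximated under arbitrary sharing ratios unless $P=NP$. They gave approximation algorithms and schemes for the case where the ratios on some machines are bounded below. In these works all jobs are available at time $0$. Albers and Schmidt \cite{as01} studied the preemptive makespan problem with and without advance notice of machine breakdowns.

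Online scheduling with due dates has mostly been studied on machines of constant speed. On two or more machines no algorithm succeeds at speed $1$ \cite{dm89}, which motivates speed augmentation \cite{kp00}. Phillips, Stein, Torng and Wein \cite{pstw02} proved that the migratory earliest deadline first (EDF) rule succeeds at speed $2-1/m$ on identical machines. Lam and To \cite{lt99} obtained $2-2/(m+1)$ with another algorithm. Funk, Goossens and Baruah \cite{fgb01} analyzed EDF on uniform machines. With extra identical machines in place of extra speed, Im, Moseley, Pruhs and Stein \cite{imps17} showed that a factor $O(\log\log m)$ is enough. We know of no earlier bounds on the speed that online algorithms need when every machine has an arbitrary time-varying capacity.

Several of our tools have earlier sources. Filling machines in layers, showing that the volume doubles from layer to layer, and the halving adversary of Theorem~\ref{thm:list-lb} come from the load balancing work of Azar, Naor and Rom \cite{anr95}. The adversary of Theorem~\ref{thm:known-lb} plays a variant of the cup game \cite{ds87}. Lemma~\ref{lem:edf} uses the busy window argument of Baker \cite{b03}, and our virtual queues resemble leaky bucket regulators \cite{c91}. The bound $\sqrt m+\frac12$ in Theorem~\ref{thm:edf} has the same form as Jaffe's bound \cite{j80} for greedy preemptive schedules with precedence constraints on uniform machines.

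\subsection{New Contribution}

We prove the following bounds on the speed at which a deterministic online algorithm can succeed.

\begin{center}
\renewcommand{\arraystretch}{1.4}
\begin{tabular}{llcc}
\hline
Calendar & Algorithm & Necessary & Sufficient\\
\hline
unannounced & migratory & $(\sqrt m+1)/2$ & $\sqrt m+\frac12$\\
predetermined & migratory & $\Omega\big(\frac{\log\log m}{\log\log\log m}\big)$ & $O((\log\log m)^2)$\\
predetermined & list & $\frac12\lfloor\log_2 m\rfloor$ & $O(\log m)$\\
\hline
\end{tabular}
\end{center}

The second row is the main result. Knowing the calendar lowers the required speed from polynomial to doubly logarithmic in $m$, yet it does not restore the constant of \cite{pstw02}. The first and third rows are tight up to constant factors. In the second row a roughly quadratic gap remains. In the fourth case, a list algorithm with an unannounced calendar, no speed is enough: the machine chosen for a job may stay closed while another one opens.

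The upper bounds do not depend on the number of jobs, their sizes, or the number of routine jobs. The algorithms run in polynomial time, and the lower bounds need no complexity assumption. We also show that, with release times and arbitrary ratios, no constant speed gives a constant competitive ratio for total completion time.

The model of \cite{fhz} has strictly positive ratios. Each of our lower bounds leaves a fixed positive amount of work undone within a bounded time. It therefore remains valid when the ratio $0$ is replaced by a small enough positive number.

Section~\ref{sec:unknown} treats unannounced calendars and Section~\ref{sec:known} treats predetermined ones. Section~\ref{sec:conclusions} lists open problems.

\section{Unannounced Routine Jobs}\label{sec:unknown}

\subsection{Hardness for Online Algorithms}

An algorithm without the calendar must hurry with every job, because the machines may close at any moment. We use this to force too much work onto one fast machine.

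\begin{theorem}\label{thm:unknown-lb}
If the calendar is unannounced, no migratory algorithm succeeds at a speed $s<(\sqrt m+1)/2$.
\end{theorem}

\begin{proof}
Let $\alpha=1/(\sqrt m+1)$. Then $s\alpha<\frac12$, $1+(m-1)\alpha=\sqrt m$ and $1-\alpha=\alpha\sqrt m$. Hence, for a small enough $\delta\in(0,\alpha)$,
\begin{equation}\label{eq:delta}
\big(1+(m-1)(\alpha-\delta)\big)(1-\delta-s\alpha)>s(1-\alpha).
\end{equation}
Choose $\rho\ge\max\{3,\,1/\delta,\,2s/(\alpha\delta)\}$ and let $T_k=\rho^{1-k}$ for $k\ge1$.

Start with the calendar $e_1=1$, $e_2=\dots=e_m=\alpha$ and with $m$ streams of jobs. At every multiple of $T_k$ in $[0,\alpha)$, stream $k$ releases a job of size $\alpha T_k$ that is due $2T_k$ later. Stream $1$ thus has a single job. Call $r_j+p_j$ the \emph{checkpoint} of job $j$, and let $X$ be the set of jobs with checkpoint at most $\alpha$. The set $X$ contains the job of stream $1$ and at least $\alpha/T_k-1$ jobs of each stream $k\ge2$. Since $T_k\le\delta$ for $k\ge 2$,
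\[
p(X)\ge\alpha\big(1+(m-1)(\alpha-\delta)\big).
\]

Suppose that every $j\in X$ has at most $\delta p_j$ work left at its checkpoint. If $j$ has spent time $x_j$ on $M_1$ by then, we have $sx_j+s\alpha(p_j-x_j)\ge(1-\delta)p_j$. By \eqref{eq:delta},
\[
\sum_{j\in X}x_j\ \ge\ p(X)\,\frac{1-\delta-s\alpha}{s(1-\alpha)}\ >\ \alpha .
\]
This is impossible, as all this time lies in $[0,\alpha]$.

So some job $j$, say of stream $k$, has more than $\delta p_j$ work left at its checkpoint $t$. Change the instance as follows. Release no job after $t$, and close all machines during $[t+T_{k+1},d_j)$. The algorithm behaves as before up to time $t$. Between $t$ and $d_j$, job $j$ receives at most $sT_{k+1}\le\delta p_j/2$ work, so it is late.

It remains to schedule the changed instance offline. Run $j$ on $M_1$ during $[r_j,t)$. For each $i$, run the remaining jobs of stream $i$ on $M_i$ as early as possible. Without the closure, each of these jobs with $i\ge2$ would end $T_i$ after its release.
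\begin{itemize}
\item The jobs of the streams $i>k$ end by $t+T_{k+1}$, so the closure does not affect them.
\item Job $j$ is the last job of stream $k$, and the earlier ones end by $r_j$.
\item A job of a stream $i$ with $2\le i<k$ is delayed by less than $2T_k\le T_i$.
\item If $k>1$, the job of stream $1$ ends by $\alpha+p_j+2T_k\le2$.
\end{itemize}
So all due dates are met.
\end{proof}

\subsection{The EDF Rule}

EDF orders the pending jobs by due date, with a fixed rule for ties, and runs the $k$-th job on the machine of rank $k$. It needs only the current ratios. Its speed is within a factor $2$ of the best possible.

\begin{theorem}\label{thm:edf}
For every calendar, the migratory EDF rule succeeds at speed $s=(1+\sqrt{4m-3})/2\le\sqrt m+\frac12$.
\end{theorem}

\begin{proof}
Note that $s(s-1)=m-1$. Fix a feasible offline schedule and a due date $d$. We consider only the jobs due by $d$, since the others do not affect how EDF treats them. Let $z_j(t)$ be the work done on $j$ by time $t$ in the offline schedule, minus the work done on it by EDF. Define
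\[
\Phi(t)=\sum_j z_j(t)+(s-1)\sum_j\max\{z_j(t),0\}.
\]
This function is Lipschitz and starts at $0$. We show that $\Phi'\le0$ at almost every time with $\Phi>0$.

At such a time the set $Y=\{j:z_j>0\}$ is not empty, and its jobs are pending under EDF. Suppose EDF has $n$ pending jobs. Let $k=\min\{n,m\}$ and $G=\hat e_1+\dots+\hat e_k$. EDF works at total rate $sG$, of which some part $x$ goes to $Y$. The offline schedule works at total rate at most $G+(m-k)\hat e_k$. It works on $Y$ at rate at most $G$, because $|Y|\le n$. Therefore
\[
\Phi'\le G+(m-k)\hat e_k-sG+(s-1)(G-x)=(m-k)\hat e_k-(s-1)x.
\]
If $k=m$, this is at most $0$. If $k<m$, every pending job is running, so $x\ge s\hat e_k$ and again $\Phi'\le0$.

It follows that $\Phi(d)\le0$. The offline schedule has finished all the jobs by $d$, so every $z_j(d)$ is nonnegative. Hence every $z_j(d)$ is $0$, and EDF has finished them too.
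\end{proof}

\section{Predetermined Routine Jobs}\label{sec:known}

\subsection{Hardness for Online Algorithms}

A short period with many open machines is useful only to small jobs, and a late period is useful only to jobs with late due dates. Combining the two effects, we give each of many job types a period of its own. The algorithm sees these periods, but cannot tell which of them will be needed.

\begin{theorem}\label{thm:known-lb}
If the calendar is predetermined, a migratory algorithm can succeed only at speed $\Omega(\log\log m/\log\log\log m)$. This holds even if all ratios are $0$ or $1$, machine $M_1$ is always open, and the offline schedule may not preempt.
\end{theorem}

\begin{proof}
Let $s$ be a positive integer. Set
\[
K=2s,\qquad h=2s+3,\qquad Z=K^h,\qquad \rho=sh+1 .
\]
We defeat every algorithm of speed at most $s$ when $m\ge\rho^{Z}$. This proves the theorem, since $\log\log\rho^Z=O(s\log(2s))$.

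The calendar begins with $h$ consecutive \emph{rounds}. Round $k$ has length $K^{h-k}$, and only $M_1$ is open in it. Consecutive periods $F_1,\dots,F_Z$ follow. Period $F_c$ has length $\rho^{c-Z}$, and the first $\rho^{Z-c}$ machines are open in it. All other ratios are $0$. A \emph{batch of type $c$} consists of $\rho^{Z-c}$ jobs of size $\rho^{c-Z}$, all due at the end of $F_c$. A batch has total size $1$ and fits exactly into $F_c$.

Let $S_0=\{1,\dots,Z\}$. At the start of round $k$, release one batch of each type in $S_{k-1}$. At its end, let $S_k$ consist of the $K^{h-k}$ types of $S_{k-1}$ for which the algorithm has the most work left.

This instance is feasible. During round $k$, machine $M_1$ processes the new batches of the types in $S_k$, which fill the round exactly. A type $c\in S_{k-1}\setminus S_k$ receives no further batch, and its batch of round $k$ is processed in $F_c$.

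Now consider the algorithm's average remaining work over the types in $S_{k-1}$. The releases of round $k$ raise it by $1$. The processing in that round lowers it by at most $sK^{h-k}/K^{h-k+1}=\frac12$. Passing from $S_{k-1}$ to $S_k$ does not lower it. So the single type $c\in S_h$ has at least $h/2=s+\frac32$ work left after the rounds.

There are $h\rho^{Z-c}$ jobs of type $c$, and each uses one machine at a time. In the periods $F_1,\dots,F_{c-1}$ they receive at most
\[
h\rho^{Z-c}\cdot s\sum_{c'<c}\rho^{c'-Z}<\frac{sh}{\rho-1}\le 1
\]
work. In $F_c$ they receive at most $s$. More than $\frac12$ is left at their due date.
\end{proof}

The same construction applies to total completion time.

\begin{corollary}
For every fixed $s$ there is a $\gamma>0$ such that every online algorithm of speed $s$ has competitive ratio $\Omega(m^\gamma)$ for the total completion time of jobs with release times under arbitrary sharing ratios. This holds even with migration and a predetermined calendar.
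\end{corollary}

\begin{proof}
Round $s$ up to an integer. The proof above works for any integer $\rho\ge sh+1$, so for large $m$ we may take $\rho=\lfloor m^{1/Z}\rfloor$. Let $H\ge1$ be the total length of the rounds. Start $F_c$ at time $H\rho^{c-1}$, close all machines in the gaps, and open them all at time $H\rho^Z$.

The offline schedule finishes type $c$ by time $2H\rho^{c-1}$, so its cost is at most $2hZH\rho^{Z-1}$. For some $c$, the algorithm finishes at least $\rho^{Z-c}/2$ jobs after time $H\rho^c$, so its cost is at least $H\rho^Z/2$. The ratio is at least $\rho/(4hZ)$, and we take $\gamma=1/Z$.
\end{proof}

\begin{theorem}\label{thm:list-lb}
If the calendar is predetermined, no list algorithm succeeds at a speed $s<\frac12\lfloor\log_2m\rfloor$.
\end{theorem}

\begin{proof}
Let $h=\lfloor\log_2m\rfloor$ and $I_0=[0,2^h)$. Machine $M_i$ is open in $[i-1,i)$ and closed otherwise. For $k=0,\dots,h-1$, release $2^{h-k-1}$ unit jobs with window $I_k$. The algorithm must assign them to the $2^{h-k}$ machines that open in $I_k$. Let $I_{k+1}$ be a half of $I_k$ whose machines now hold at least as many jobs as those of the other half.

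By induction, the machines of $I_k$ hold at least $k/2$ jobs on average when $I_k$ is chosen. So the machine of $I_h$ needs speed $h/2$. Offline, the jobs with window $I_k$ go one each to the machines of $I_k\setminus I_{k+1}$.
\end{proof}

\subsection{Online Algorithms without Migration}

\subsubsection{Preliminary}

Both of our algorithms send each arriving job to a \emph{resource}, which is a machine or a group of machines, and run EDF on each resource. The next lemma says what the assignment has to achieve.

\begin{lemma}\label{lem:edf}
Let $\tau$ be a rate and let $\Gamma\ge2$. Suppose that at every time $t$, $k$ machines of ratio at least $\tau(t)$ are reserved for a job set $J$. Suppose also that $p_j\le2\tau(W_j)$ for all $j\in J$, and that
\[
p(\{j\in J:W_j\subseteq I\})\le\Gamma k\,\tau(I)\qquad\text{for every interval } I.
\]
Then EDF on the reserved machines, at speed $s=5\Gamma$, meets all due dates of $J$.
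\end{lemma}

\begin{proof}
Suppose that job $j$ is unfinished at time $d=d_j$. Consider only the jobs due by $d$. Let $\sigma$ be the rate that equals $\tau$ when fewer than $k$ of them are pending, and $0$ otherwise. Whenever $\sigma>0$, all pending jobs are running. So a job $u$ that is pending at a time $t$ satisfies
\begin{equation}\label{eq:slack}
\sigma(r_u,t)<p_u/s\le\tfrac14\tau(r_u,d).
\end{equation}
Let $t$ be the earliest release time with $\sigma(t,d)\le\frac12\tau(t,d)$. By \eqref{eq:slack} for job $j$ at time $d$, it exists and $t\le r_j$. In particular $\tau(t,d)>0$.

If $u$ is released before $t$ and pending at $t$, the choice of $t$ and \eqref{eq:slack} give
\[
\tfrac12\tau(r_u,d)<\sigma(r_u,d)<\tfrac14\tau(r_u,d)+\tfrac12\tau(t,d),
\]
so $\tau(r_u,d)<2\tau(t,d)$. All jobs processed in $[t,d)$ therefore have their windows in one interval $I$ with $\tau(I)\le2\tau(t,d)$. Their total size is at most $2\Gamma k\,\tau(t,d)$. But in $[t,d)$ they receive at least $sk(\tau(t,d)-\sigma(t,d))\ge\frac52\Gamma k\,\tau(t,d)$ work, a contradiction.
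\end{proof}

Suppose that each resource $i$ has a rate $\mu_i$ and each job $j$ has a set $E_j$ of eligible resources. The capacity that a job set $X$ can reach is
\[
\capa_E(X)=\sum_i\mu_i\big(W(\{j\in X: i\in E_j\})\big).
\]

\begin{observation}\label{obs:cover}
Let $f$ be a rate. If $f(W_j)\le\capa_E(\{j\})$ for all $j\in X$, then $f(W(X))\le2\capa_E(X)$. In particular, if $g$ is a rate and $f(W_j)\le g(W_j)$ for all $j\in X$, then $f(W(X))\le2g(W(X))$.
\end{observation}

\begin{proof}
Take a minimal $X'\subseteq X$ with $W(X')=W(X)$. No time lies in three windows of $X'$, because one of three intervals with a common point is covered by the other two. Now sum the assumption over $X'$.
\end{proof}

\subsubsection{A Dispatching Rule}

We first solve an abstract assignment problem. There are at most $N$ resources, where $N\ge2$, with rates $\mu_i$. There is also a \emph{reference rate} $\nu$. Each job arrives with its set $E_j$, and the following conditions hold.
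\begin{enumerate}
\item[(C1)] $p_j\le\mu_i(W_j)\le\nu(W_j)$ for every job $j$ and every $i\in E_j$.
\item[(C2)] Every job $j$ has some $i\in E_j$ with $\mu_i(W_j)\ge\nu(W_j)/N$.
\item[(C3)] $p(X)\le\capa_E(X)$ for every job set $X$.
\end{enumerate}

Our rule fills each resource in layers. The usual doubling argument would bound the number of layers by the logarithm of a quantity that grows with the time horizon. Two devices remove this dependence. A job is never turned away because of jobs with much longer windows, measured by $\nu$. Also, the record of past load fades at a small multiple of $\nu$, even while the resource is closed.

\medskip
\noindent{\bf Algorithm 1}

\smallskip
\noindent{\bf Input:} $N$, the rates $\mu_i$ and $\nu$, and the jobs with their sets $E_j$, one by one.

\noindent{\bf Output:} a resource in $E_j$ for each job $j$, chosen on arrival.

\noindent{\bf Steps:}
\begin{enumerate}
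\item Let $B=2N^2$ and $\lambda_i=10\mu_i+\nu/N^2$.
\item For each resource $i$, \emph{layer} $\ell\ge1$ and integer $b$, keep a virtual first-in first-out queue $Q(i,\ell,b)$. It starts empty and is served at rate $\lambda_i$ whenever it is not empty. Its unserved work is its \emph{backlog}.
\item When job $j$ arrives:
\begin{enumerate}
\item Let $E'_j=\{i\in E_j:\mu_i(W_j)\ge\nu(W_j)/N^2\}$.
\item Let the \emph{band} of $j$ be the integer $b_j$ with $B^{b_j-1}<\nu(W_j)\le B^{b_j}$.
\item Find the smallest $\ell$ such that, for some $i\in E'_j$, the backlog of $Q(i,\ell,b_j)$ is at most $\lambda_i(W_j)$.
\item Assign $j$ to this resource $i$, in layer $\ell$. Append a copy of $j$, of size $p_j$, to $Q(i,\ell,b)$ for every $b\ge b_j$.
\end{enumerate}
\end{enumerate}

The queues only guide the assignment and process no real work. Step 3(c) always finds a layer, because $E'_j\ne\emptyset$ by (C2) and an unused layer has no backlog.

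\begin{claim}\label{claim:hall}
Every job set $X$ satisfies $p(X)\le5\capa_{E'}(X)$ and $\capa_{E'}(X)\le2N\nu(W(X))$.
\end{claim}

\begin{proof}
We use Observation~\ref{obs:cover} three times. With (C1), applied to each resource, it gives the second inequality. With (C2) it gives $\nu(W(X))\le2N\capa_{E'}(X)$. Finally, let $U$ be the union of the windows of the jobs $j\in X$ with $i\in E_j\setminus E'_j$. Then $\mu_i(U)\le2\nu(W(X))/N^2$. Summing over $i$ and using (C3),
\[
p(X)\le\capa_E(X)\le\capa_{E'}(X)+\tfrac2N\,\nu(W(X))\le5\capa_{E'}(X).\qedhere
\]
\end{proof}

\begin{claim}\label{claim:burst}
Let $X$ be a nonempty set of jobs assigned to resource $i$ in layer $\ell$, all released in $[t_1,t_2]$. Then
\[
p(X)\le\lambda_i(t_1,t_2)+36\max_{j\in X}\mu_i(W_j).
\]
Moreover, the backlog of $Q(i,\ell,b)$ never exceeds $36B^b$.
\end{claim}

\begin{proof}
Let $\beta$ be the highest band in $X$, and let $j_1$ be the last job of $X$ in this band to arrive. All earlier jobs of $X$ joined $Q(i,\ell,\beta)$. When $j_1$ arrived, this queue had served at most $\lambda_i(t_1,r_{j_1})$ of their work, and its backlog was at most $\lambda_i(W_{j_1})\le11\mu_i(W_{j_1})$. By (C1), the jobs of $X$ up to and including $j_1$ have total size at most
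\[
\lambda_i(t_1,r_{j_1})+12\mu_i(W_{j_1}).
\]
Repeat the argument on the later jobs of $X$, with $r_{j_1}$ in place of $t_1$. We obtain jobs $j_1,j_2,\dots$ of strictly decreasing bands such that
\[
p(X)\le\lambda_i(t_1,t_2)+12\sum_q\mu_i(W_{j_q}).
\]
The terms with $q\ge3$ sum to at most $2B^{\beta-2}=B^{\beta-1}/N^2$. This is at most $\mu_i(W_{j_1})$, since $i\in E'_{j_1}$. The first statement follows.

For the second, apply the first to the jobs that have joined $Q(i,\ell,b)$ since it was last empty. Each of them has $\mu_i(W_j)\le B^b$.
\end{proof}

\begin{lemma}\label{lem:layers}
Algorithm 1 uses $O(\log N)$ layers.
\end{lemma}

\begin{proof}
Suppose a job $j_0$ of band $b$, released at $t_0$, is placed in layer $h+1\ge2$. Discard all jobs that arrive after $j_0$, which changes no earlier decision. Let $D=36N^2B^b$. For $0\le\ell\le h$ define
\[
X_\ell=\{j:\ b_j\le b,\ \text{the layer of $j$ exceeds $\ell$},\ \nu(r_j,t_0)\le(h-\ell)D\}.
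\]
Then $j_0\in X_h$. We show that
\begin{equation}\label{eq:growth}
p(X_{\ell-1})\ge10\capa_{E'}(X_\ell)\qquad\text{for }1\le\ell\le h.
\end{equation}

Fix $\ell$ and a resource $i$. Let $U_i$ be the union of the windows of the jobs $j\in X_\ell$ with $i\in E'_j$. When such a job $j$ arrived, the backlog of $Q(i,\ell,b_j)$ exceeded $\lambda_i(W_j)$. So did the backlog of $Q(i,\ell,b)$, which has the same service rate and receives a superset of the jobs. Hence $Q(i,\ell,b)$ is nonempty throughout $W_j$. During $U_i$ it therefore serves $\lambda_i(U_i)\ge10\mu_i(U_i)$ units of work.

Let $u$ be a job that this queue serves at a time $t\in W_j$, with $j$ as above. The queue is first-in first-out, so Claim~\ref{claim:burst} gives $\lambda_i(r_u,t)\le36B^b$. Since $\lambda_i\ge\nu/N^2$, we get $\nu(r_u,t)\le D$. As $t\ge r_j$,
\[
\nu(r_u,t_0)\le D+\nu(r_j,t_0)\le(h-\ell+1)D .
\]
Job $u$ has band at most $b$ and lies in layer $\ell$, so $u\in X_{\ell-1}$. Queues of different resources hold different jobs. Summing over $i$ gives \eqref{eq:growth}.

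By \eqref{eq:growth} and Claim~\ref{claim:hall}, $\capa_{E'}(X_{\ell-1})\ge2\capa_{E'}(X_\ell)$. By (C2) for $j_0$, $\capa_{E'}(X_h)>B^{b-1}/N$. On the other hand, the part of $W(X_0)$ before $t_0$ has $\nu$-measure at most $hD$, and the part after $t_0$ has $\nu$-measure at most $B^b$. So Claim~\ref{claim:hall} gives
\[
2^hB^{b-1}/N<\capa_{E'}(X_0)\le2N(hD+B^b).
\]
Thus $2^h<148N^6h$, and $h=O(\log N)$.
\end{proof}

\begin{lemma}\label{lem:dispatch}
Assume {\rm(C1)--(C3)}. For every resource $i$ and interval $I$, the jobs that Algorithm 1 assigns to $i$ and whose windows lie in $I$ have total size at most $O(\log N)\,\mu_i(I)$. The hidden constant is absolute.
\end{lemma}

\begin{proof}
Let $X$ be the set of these jobs in one layer, and let $C$ be a maximal interval of $W(X)$. Every $j\in X$ has $\nu(W_j)\le N^2\mu_i(W_j)$. By Observation~\ref{obs:cover}, $\nu(C)\le2N^2\mu_i(C)$, and so $\lambda_i(C)\le12\mu_i(C)$. By Claim~\ref{claim:burst}, the jobs of $X$ with windows in $C$ have total size at most $48\mu_i(C)$. Hence $p(X)\le48\mu_i(I)$. Now sum over the layers and use Lemma~\ref{lem:layers}.
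\end{proof}

\paragraph{Time Complexity}
The queues need not be stored. Any backlog required in Step 3(c) can be computed in one pass over the earlier jobs. The time per job is therefore polynomial in $N$, the number of jobs and the number of steps of the rates. For job $j$ the rates are read only up to $d_j$.

\subsubsection{List Scheduling}

\begin{theorem}\label{thm:list-ub}
If the calendar is predetermined, there is a polynomial time list algorithm that succeeds at speed $O(\log m)$ against offline schedules without migration.
\end{theorem}

\begin{proof}
Run Algorithm 1 with the machines as resources and with
\[
N=m,\qquad\mu_i=e_i,\qquad\nu=e_1+\dots+e_m,\qquad E_j=\{i:e_i(W_j)\ge p_j\}.
\]
Condition (C1) is immediate. The offline schedule processes each job $j$ within $W_j$ on a machine of $E_j$, which gives (C3). It also shows that $E_j$ contains a machine maximizing $e_i(W_j)$, which gives (C2). Run EDF on each machine, and apply Lemma~\ref{lem:dispatch} and then Lemma~\ref{lem:edf} with $k=1$.
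\end{proof}

\subsection{Online Algorithm with Migration}

With migration only the ranks of the machines matter, and we can collect the ranks into about $\log m$ groups. Algorithm 1 on these groups should then lose only $O(\log\log m)$. The obstacle is the reference rate. A large job cannot use a short period with many open machines, so the total capacity in its window may far exceed the capacity it can reach, and (C2) fails. We therefore use many reference rates, arranged so that each group meets few of them.

Let $m\ge4$ and $L=\lfloor\log_2m\rfloor+1$. For $1\le a\le L$, \emph{group} $a$ consists at each time of the machines whose rank lies in $(2^{a-2},2^{a-1}]$. The groups are disjoint. Group $a$ has $k_a\ge2^{a-2}$ machines, each of ratio at least $\tau_a=\hat e_{2^{a-1}}$. Note that $\tau_1\ge\dots\ge\tau_L$. Define
\[
\mu_a=2^a\tau_a\le4k_a\tau_a,\qquad \nu_c=2(\mu_1+\dots+\mu_c)\quad(1\le c\le L).
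\]

\medskip
\noindent{\bf Algorithm 2}

\smallskip
\noindent{\bf Input:} the calendar, and the jobs one by one.

\noindent{\bf Output:} a migratory schedule.

\noindent{\bf Steps:}
\begin{enumerate}
\item For each $c=1,\dots,L$, start a separate copy of Algorithm 1. Its resources are the groups, with rates $5\mu_a$. Its reference rate is $5\nu_c$, and $N=4L$.
\item When job $j$ arrives:
\begin{enumerate}
\item Let $g_j$ be the largest $a$ with $\tau_a(W_j)\ge p_j/2$, and let $V_j=\sum_{a\le g_j}\mu_a(W_j)$.
\item Let $f_j$ be the smallest $f$ with $\sum_{a\le f}\mu_a(W_j)\ge V_j/2$, and let $E_j=\{f_j,\dots,g_j\}$.
\item Let the \emph{class} $c_j$ be the element of $E_j$ that is divisible by the largest power of $2$.
\item Let copy $c_j$ of Algorithm 1 assign $j$ to a group in $E_j$.
\end{enumerate}
\item In each group, run EDF on the jobs assigned to it.
\end{enumerate}

On a feasible instance $\tau_1(W_j)\ge p_j$, so $g_j$ exists. The class is unique, because a multiple of $2^{v+1}$ lies between any two odd multiples of $2^v$.

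\begin{lemma}\label{lem:conditions}
On a feasible instance, the input to each copy of Algorithm 1 satisfies {\rm(C1)--(C3)}.
\end{lemma}

\begin{proof}
In this proof $\capa$ refers to the rates $\mu_a$, without the factor $5$. Let $G_j=\{1,\dots,g_j\}$. We first show that every job set $X$ satisfies
\begin{equation}\label{eq:hallG}
p(X)\le\capa_G(X).
\end{equation}
Consider a feasible offline schedule. If $g_j=L$, no machine has rank $2^{g_j}$ or more. If $g_j<L$, such machines have ratio at most $\tau_{g_j+1}$. Job $j$ uses one machine at a time, so it gets at most $\tau_{g_j+1}(W_j)<p_j/2$ work from them. In both cases at least half of $j$ is processed on ranks in the ranges $[2^{a-1},2^a)$ with $a\le g_j$. The machines of the $a$-th range have total ratio at most $2^{a-1}\tau_a=\mu_a/2$. This proves \eqref{eq:hallG}.

Now let $j$ have class $c$. Since $f_j\le c\le g_j$, we have $V_j\le\nu_c(W_j)\le2V_j$. For $a\in E_j$ it follows that
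\begin{equation}\label{eq:size}
p_j\le2\tau_a(W_j)\le\mu_a(W_j)\le V_j\le\nu_c(W_j),
\end{equation}
which gives (C1). By the minimality of $f_j$,
\begin{equation}\label{eq:top}
\capa_E(\{j\})\ge V_j/2\ge\nu_c(W_j)/4 .
\end{equation}
As $|E_j|\le L$, this gives (C2) with $N=4L$.

Finally, let $X$ be a set of jobs of class $c$. By \eqref{eq:top} and Observation~\ref{obs:cover}, $\nu_c(W(X))\le8\capa_E(X)$. For $j\in X$, every element of $G_j\setminus E_j$ is smaller than $c$. So by \eqref{eq:hallG},
\[
p(X)\le\capa_G(X)\le\capa_E(X)+\tfrac12\nu_c(W(X))\le5\capa_E(X).
\]
This is (C3) for the rates $5\mu_a$.
\end{proof}

\begin{lemma}\label{lem:classes}
Each group receives jobs of at most $\log_2L+1$ classes.
\end{lemma}

\begin{proof}
Suppose job $j$ goes to group $a$ and $c_j$ is an odd multiple of $2^v$. The numbers $c_j\pm2^v$ are multiples of $2^{v+1}$, so they lie outside $E_j$. Since $E_j$ is a range of integers containing $a$ and $c_j$, we get $|a-c_j|<2^v$. For given $a$ and $v$, at most one odd multiple of $2^v$ satisfies this. Also $0\le v\le\log_2L$.
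\end{proof}

\begin{theorem}\label{thm:main}
If the calendar is predetermined, the migratory Algorithm 2 succeeds at speed $O((\log\log m)^2)$ for arbitrary sharing ratios. It runs in polynomial time, and it reads the calendar only up to the latest due date revealed so far.
\end{theorem}

\begin{proof}
Fix a group $a$ and an interval $I$. By Lemmas~\ref{lem:dispatch} and~\ref{lem:conditions}, the jobs of one class that go to $a$ and have windows in $I$ have total size at most $O(\log L)\,\mu_a(I)$. By Lemma~\ref{lem:classes} and $\mu_a\le4k_a\tau_a$, the total over all classes is at most $\Gamma k_a\tau_a(I)$, where $\Gamma=O(\log^2L)$. By \eqref{eq:size}, every job of the group has $p_j\le2\tau_a(W_j)$.

Lemma~\ref{lem:edf} now shows that the group meets all its due dates at speed $5\Gamma=O((\log\log m)^2)$. The statements on running time and on reading the calendar follow from those for Algorithm 1.
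\end{proof}

\section{Conclusions}\label{sec:conclusions}

We studied deterministic online scheduling of preemptive jobs with due dates on machines with arbitrary sharing ratios. With migration, the required speed is $\Theta(\sqrt m)$ without the calendar and $(\log\log m)^{\Theta(1)}$ with it. For list scheduling with the calendar, compared with schedules without migration, it is $\Theta(\log m)$.

We have not determined the exact order for migratory algorithms with a predetermined calendar. Algorithm 2 loses one factor $\log\log m$ for the layers and one for the classes, and we do not know whether both are needed. It is also open what speed is required when jobs may wait for a machine but may not migrate. Theorems~\ref{thm:known-lb} and~\ref{thm:list-ub} both apply to that case and leave a wide gap. Finally, one may ask whether doubly logarithmic speed gives a constant competitive ratio for total completion time or total flow time.

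\end{document}
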